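# A Short Proof of Prediction with a Short Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharan, Kakade, Liang and Valiant showed that a Hidden Markov Model with $n$ hidden states and $d$ output symbols can be predicted by counting. The empirical Markov model of order $\ell=O(\log n/\epsilon)$, trained on a single sequence of length $d^{O(\ell)}$, has average $\ell_1$ error at most $\sqrt\epsilon$, whether or not the hidden chain mixes. We prove this theorem in about a page, from the multinomial theorem and the AM–GM and Cauchy–Schwarz inequalities. The proof uses no martingales, concentration bounds, mutual information or Pinsker inequality. It also removes the original restriction $\epsilon>1/\log^{0.25}n$, and it applies to every sufficiently long window.

## 1 Counting and Prediction

Suppose that observations $x_0,x_1,\dots$ arrive from an unknown Hidden Markov Model (HMM), and that we must forecast each one before seeing it. An obvious method is to find the earlier occurrences of the last $\ell$ observations, and report how often each symbol came next. This is the *empirical $\ell$-th order Markov model*. The hidden chain may be periodic, reducible, or far from equilibrium. *Why should these raw counts compete with a predictor that knows the HMM and remembers everything?*

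The main theorem of Sharan, Kakade, Liang and Valiant [1, Theorem 1] says that they do. We prove it in the following form. All logarithms are natural.

**Theorem 1.** *Consider an HMM with at most $n$ hidden states, an output alphabet of size $d$, and any initial distribution, where $n,d\ge2$. Let $\epsilon>0$, and let $\ell\ge 13\log n/\epsilon$ and $T\ge d^{8\ell}$ be integers. Draw $t$ uniformly from $\{1,\dots,T\}$. Let $p_t$ be the true distribution of $x_t$ given the entire history, and let $q_t$ be the forecast of the empirical $\ell$-th order Markov model built from $x_0,\dots,x_{t-1}$. Then*
$$\mathbb E\,\|p_t-q_t\|_1\le\sqrt\epsilon .$$

The theorem follows from a bound that separates the cost of forgetting from the cost of learning.

**Proposition 1.** *For any such HMM and all integers $1\le\ell\le T$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\|p_t-q_t\|_1^2\;\le\;\frac{8\log n}{\ell}+24\sqrt{\frac{d^{\ell+1}}{T}} .$$

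The intuition is that a blind guess of the hidden state is right with probability at least $1/n$. Forgetting the past therefore costs at most a factor $n$ in the likelihood of a window, or $n^{1/\ell}$ per observation. This holds for every sequence the HMM can produce, so there are no unlikely events to control.

### 1.1 Implications of Theorem 1

Taking $\ell=\lceil13\log n/\epsilon\rceil$ gives the statement in [1], with absolute constant $c=8$ and without the hypothesis $\epsilon>1/\log^{0.25}n$. (That hypothesis excludes $n=1$, and there is nothing to prove when $d=1$ or $\epsilon\ge4$.)

In the proof, the history is $x_0,\dots,x_{t-1}$. The same bounds hold if the optimal predictor is also shown the initial hidden state, or an infinite past $\dots,x_{-2},x_{-1}$. Conditioning on this information changes only the initial distribution, which is arbitrary.

Raw counts can have infinite KL error. For add-one counts, the same two lemmas give a KL bound, which we record in Appendix A. Theorem 1 does not depend on it.

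### 1.2 Related Work

**The Original Proof.** The argument in [1] tracks the posterior log-odds of the true hidden state. It clips the increments, proves a modified Pinsker inequality to show that the clipped process still yields a submartingale, and applies Azuma's inequality. A separate lemma deals with rarely visited states. A second concentration argument, with a union bound over strings, deals with the empirical frequencies. Averaging then shows that some order below $\ell$ works. None of these steps is needed here.

**Prediction from Compression.** The closest work, and the simplest earlier approach that we know, is that of Han, Jiang and Wu [2, Theorem 2]. They replace concentration by the redundancy of the add-one code, and obtain the corresponding KL rate for a smoothed predictor on stationary HMMs. The idea of treating this problem by comparing likelihoods is thus already in their work.

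To reach Theorem 1 by that route, one would need a mutual information bound for Markov approximation that is valid without stationarity, the redundancy bound, Pinsker's inequality, and a comparison of smoothed with raw counts. We keep the multinomial identity that underlies the redundancy bound, and a one-line comparison with raw counts. The approximation step becomes the fact that a probability is at most $1$, so stationarity never comes up. AM–GM then takes us to the error without passing through KL divergence. The fixed-time and minimax results of [2] are beyond our scope.

**Finite-State and Markov Predictors.** Feder, Merhav and Gutman [3] showed that Markov predictors nearly match finite-state predictors on individual sequences. They spread the entropy of the state over the positions of a sliding window. Lemma 2 below is a multiplicative version of their idea. Entropy arguments of this kind also appear in [1, Proposition 1], and in recent extensions to probabilistic and quantum automata [4] and to continuous state spaces [5].

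**Online Learning and Merging of Opinions.** Our other tools are also known. Lemma 1 is the standard bound on the size of a type class [6, Chapter 11]. Letting a predictor count the outcome it is about to predict is the "be the leader" device of online learning [7]. Poland and Hutter [8] use a similar unnormalized predictor to analyze minimum description length. Square roots of likelihood ratios are a familiar way to prove that two forecasters agree [9, 10]. Our contribution is to combine these tools into a direct proof for the unsmoothed model.

## 2 Proof Sketch of Theorem 1

The empirical model can assign probability zero to the next symbol, so its own likelihood is of no use. We instead score each symbol by the frequency it would have *after* being counted, and call this score $q_t^+$. The proof has three steps.

1. On every sequence, the product of these scores is at least the likelihood under any $\ell$-th order Markov model (Lemma 1).
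2. Guessing the hidden state afresh in every window shows that this product is at least $n^{-2T/\ell}$ times the true likelihood (Lemma 2).
3. By AM–GM, the time average of $\sqrt{q_t^+(x_t)/p_t(x_t)}$ is then at least $n^{-1/\ell}$. Up to the effect of one extra count, the conditional expectation of the $t$-th term is $\sum_a\sqrt{p_t(a)q_t(a)}$. This sum can be close to $1$ only if $q_t$ is close to $p_t$.

The full proof is in Section 4.

## 3 Definitions and Notation

The hidden states $h_0,h_1,\dots$ form a time-homogeneous Markov chain. Given these states, the observations are independent, and $x_t$ has a distribution that depends only on $h_t$. We write $x_i^k=(x_i,\dots,x_k)$, which is empty if $k<i$, and
$$p_t(a)=\Pr(x_t=a\mid x_0^{t-1}).$$

For a string $u$, let $\mu_h(u)$ be the probability that the output begins with $u$ when the HMM starts in state $h$. Let $\mu(u)$ be the average of $\mu_h(u)$ over all states. When $\mu(u)>0$, the ratios $\mu(a\mid u)=\mu(ua)/\mu(u)$ form a distribution over symbols $a$.

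The *context* at time $t\ge1$ is $w_t=x_{\max(t-\ell,0)}^{t-1}$. Contexts shorter than $\ell$ occur only at times $t<\ell$, and they never repeat. A sequence therefore has at most $d^\ell+\ell\le2d^\ell$ distinct contexts. Define the counts
$$N_t(a)=\#\{1\le s<t:\ w_s=w_t,\ x_s=a\},\qquad N_t=\sum_aN_t(a),$$
and set
$$q_t(a)=\frac{N_t(a)}{N_t},\qquad q_t^+(a)=\frac{N_t(a)+1}{N_t+1}.$$
When $N_t=0$, the forecast $q_t$ may be any distribution determined by the past. The functions $p_t$, $q_t$ and $q_t^+$ are all determined by $x_0^{t-1}$. The scores $q_t^+(a)$ need not sum to $1$.

## 4 Predicting Well with Raw Counts

The two lemmas are deterministic. In both, we fix a sequence $x_0^T$ of positive probability, and $1\le\ell\le T$.

**Lemma 1.** *Let $r_1,\dots,r_T$ be distributions over symbols such that $r_s=r_t$ whenever $w_s=w_t$. Then*
$$\prod_{t=1}^Tr_t(x_t)\le\prod_{t=1}^Tq_t^+(x_t).$$

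*Proof.* We compare the products one context at a time. Suppose a context occurs $m$ times, is followed $m_a$ times by the symbol $a$, and is assigned the distribution $r$. It contributes $\prod_ar(a)^{m_a}$ to the left side. On the right side its denominators are $1,\dots,m$, and its numerators for the symbol $a$ are $1,\dots,m_a$, so it contributes $(\prod_am_a!)/m!$. By the multinomial theorem, the ratio of the two contributions is
$$\frac{m!}{\prod_am_a!}\prod_ar(a)^{m_a}\le\Big(\sum_ar(a)\Big)^m=1.\qquad\blacksquare$$

**Lemma 2.** $\displaystyle\ \prod_{t=1}^Tp_t(x_t)\le n^{2T/\ell}\prod_{t=1}^Tq_t^+(x_t).$

*Proof.* For any interval of times $\{i,\dots,k\}$, bounding each posterior probability by $1$ gives
$$\prod_{t=i}^kp_t(x_t)=\sum_h\Pr(h_i=h\mid x_0^{i-1})\,\mu_h(x_i^k)\;\le\;n\,\mu(x_i^k)=n\prod_{t=i}^k\mu(x_t\mid x_i^{t-1}).\tag{4.1}$$
The left side is positive, so the conditional probabilities on the right are defined.

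Multiply (4.1) over the windows $\{b,\dots,b+\ell-1\}\cap\{1,\dots,T\}$, for $b=2-\ell,\dots,T$. There are at most $2T$ windows. Each time $t$ lies in exactly $\ell$ of them, those with $b=t-j$ for $0\le j<\ell$. Hence
$$\Big(\prod_{t=1}^Tp_t(x_t)\Big)^{\ell}\le n^{2T}\prod_{j=0}^{\ell-1}\ \prod_{t=1}^T\mu\big(x_t\mid x_{\max(t-j,1)}^{t-1}\big).$$
Two distinct times with the same context are both at least $\ell$, and are preceded by the same $j$ symbols. So for each $j$, Lemma 1 bounds the inner product by $\prod_tq_t^+(x_t)$. Now take $\ell$-th roots. $\blacksquare$

*Proof of Proposition 1.* By AM–GM and Lemma 2, every sequence of positive probability satisfies
$$\frac1T\sum_{t=1}^T\sqrt{\frac{q_t^+(x_t)}{p_t(x_t)}}\;\ge\;\Big(\prod_{t=1}^T\frac{q_t^+(x_t)}{p_t(x_t)}\Big)^{1/(2T)}\ge\;n^{-1/\ell}\;\ge\;1-\frac{\log n}{\ell}.\tag{4.2}$$

Let $B_t=\sum_a\sqrt{p_t(a)q_t(a)}$. We have $q_t^+(a)\le q_t(a)+1/(N_t+1)$, including when $N_t=0$. Also $\sqrt{y+z}\le\sqrt y+\sqrt z$ and $\sum_a\sqrt{p_t(a)}\le\sqrt d$. Therefore
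$$\mathbb E\left[\sqrt{\frac{q_t^+(x_t)}{p_t(x_t)}}\ \middle|\ x_0^{t-1}\right]=\sum_a\sqrt{p_t(a)q_t^+(a)}\;\le\;B_t+\sqrt{\frac d{N_t+1}}.\tag{4.3}$$

At the $k$-th occurrence of a context, $N_t+1=k$. Let $m_w$ be the number of occurrences of the context $w$, so that $\sum_wm_w=T$. Cauchy–Schwarz over the at most $2d^\ell$ contexts gives
$$\sum_{t=1}^T\frac1{\sqrt{N_t+1}}=\sum_w\sum_{k=1}^{m_w}\frac1{\sqrt k}\le\sum_w2\sqrt{m_w}\le2\sqrt{2d^\ell T}\le3\sqrt{d^\ell T}.\tag{4.4}$$

Taking expectations in (4.2), and using (4.3) and (4.4), we obtain
$$\frac1T\sum_{t=1}^T\mathbb E[1-B_t]\le\frac{\log n}\ell+3\sqrt{\frac{d^{\ell+1}}T}.$$
The proposition follows because, again by Cauchy–Schwarz,
$$\|p_t-q_t\|_1^2\le\big\|\sqrt{p_t}-\sqrt{q_t}\big\|_2^2\,\big\|\sqrt{p_t}+\sqrt{q_t}\big\|_2^2=4(1-B_t^2)\le8(1-B_t).\qquad\blacksquare$$

*Proof of Theorem 1.* Since $T\ge d^{8\ell}$ and $d\ge2$, we have $T\ge\ell$ and $\sqrt{d^{\ell+1}/T}\le8^{-\ell}\le1/(8\ell)$. Since $n\ge2$, we have $3\le5\log n$. For uniformly random $t$, Proposition 1 now gives
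$$\big(\mathbb E\,\|p_t-q_t\|_1\big)^2\le\mathbb E\,\|p_t-q_t\|_1^2\le\frac{8\log n+3}\ell\le\frac{13\log n}\ell\le\epsilon.\qquad\blacksquare$$

## Appendix A: KL Error of Add-One Counts

The following is a time-averaged counterpart of [2, Theorem 2] that does not require stationarity.

**Corollary 1.** *In the setting of Proposition 1, the forecast $\tilde q_t(a)=(N_t(a)+1)/(N_t+d)$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,D_{KL}(p_t\parallel\tilde q_t)\le\frac{2\log n}\ell+\frac{2d^{\ell+1}(1+\log T)}T.$$

*Proof.* We have $\log\frac{q_t^+(a)}{\tilde q_t(a)}=\log\frac{N_t+d}{N_t+1}\le\frac d{N_t+1}$. Grouping by context as in (4.4) gives $\sum_t\frac1{N_t+1}\le2d^\ell(1+\log T)$. Taking logarithms in Lemma 2 therefore yields
$$\sum_{t=1}^T\log\frac{p_t(x_t)}{\tilde q_t(x_t)}\le\frac{2T\log n}\ell+2d^{\ell+1}(1+\log T).$$
The $t$-th term on the left has expectation $\mathbb E\,D_{KL}(p_t\parallel\tilde q_t)$. $\blacksquare$
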